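# Fundamental Limits of JST-Type Algorithms With Fixed Linear Predictors for Time Scale Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the frequency stability attainable by the predict-and-average architecture of the Japan Standard Time (JST) algorithm. Each of $m$ clocks has a weight and a linear time-invariant predictor, which are not retuned when other clocks join or leave. We assume independent clocks with known power-law noise, exact comparisons, and steady state. The loss is the largest ratio, over active subsets and averaging times, of the Allan or Hadamard variance to that of the optimal linear smoother. For second-order clocks, we give explicit predictors with loss $O(\log m)$ and prove that this order is optimal in the worst case. For clocks of order $n\ge3$, the best worst-case loss lies between two positive powers of $m$, and it is at least of order $m^{n-2}$ if identical clocks are treated identically. Under that symmetry condition, the loss remains polynomial with any fixed number of coupled linear time scale equations.

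## I. Introduction

A time scale is a virtual clock computed from the measured differences among atomic clocks. Some clocks are quiet over short intervals and others over long ones, and the set in operation keeps changing. A good algorithm should therefore be nearly optimal at every averaging time, whichever clocks are running.

One approach is Kalman filtering of the whole ensemble. Greenhall [1] modified the filter to improve its short-term stability. Ishizaki et al. [2] proved that, for second-order clocks, the conventional filter gives the ensemble mean that is optimal in the long term. Dey et al. [3] derived short-term and long-term optimal weights for mixed second- and third-order ensembles. Wiener filters [4] and wavelet decompositions [5] have also been used. The Kalman and Wiener designs are global, so their filters change when a clock leaves.

The JST algorithm, like AT1 and ALGOS, instead predicts each clock separately and takes one weighted average [6]–[8]. When a clock leaves, the weights only need to be renormalized. Yan et al. [9] extended the JST algorithm to higher-order clocks. They proved that, for identical clocks, it gives the same averaged atomic time as the Kalman filter exactly when the weights are equal. This leaves a basic question: with the best possible predictors, can the architecture compete with global estimation on heterogeneous ensembles, and does the answer survive the passage to higher order?

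In this paper, we answer this question for fixed linear predictors, independent clocks, and exact comparisons in steady state. The answer depends on a number $\nu$: the frequency noise spectra range from $f^0$ to $f^{-2\nu}$. Our bounds on the worst-case loss are as follows, up to constants. A design is *symmetric* if identical clocks have identical weights and predictors.

| Clock noise | Achievable loss | Lower bound, all designs | Lower bound, symmetric designs |
|---|---|---|---|
| $\nu<1$, e.g., white and flicker | $1$ | $1$ | $1$ |
| $\nu=1$, e.g., second order | $\log m$ | $\log m$ | $\log m$ |
| $1<\nu<2$ | $m^{\nu-1}\log m$ | $m^{c}$ | $m^{\nu-1}$ |
| order $n\ge3$ | $m^{C}$ | $m^{c}$ | $m^{n-2}$ |

Thus second-order clocks are exactly the critical case. For them, two natural existing tunings have unbounded loss with only two clocks, and a change of predictor reduces the loss to $O(\log m)$. For third-order clocks, every symmetric design can lose a factor of order $m$, as much as is gained by averaging $m$ equal clocks.

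Several ingredients have classical origins. Fractional slopes as protection against gain variation go back to Bode [10], and the Schwarz lemma on a slit plane underlies Tannenbaum's gain margin theory [11]. Passivity is a standard route to plug-and-play stability [12]. Performance ratios under limited model information were studied in [13], and a different obstruction at order three appears in consensus networks [14]. To our knowledge, the bounds above are new.

**Notation.** We write $\mathbb D$ for the open unit disc, $H^\infty$ for its bounded analytic functions, and $\|\cdot\|$ for the $H^2$ norm. The variable $\zeta$ is the unit delay, and $s:=1-\zeta$. Thus $|\arg s|<\pi/2$ on $\overline{\mathbb D}\setminus\{1\}$. Powers and logarithms are principal, and spectra are evaluated at $\zeta=e^{\mathrm j\theta}$. Positive constants $c,C$, and those implied by $\lesssim,\gtrsim,\asymp$, depend only on $n$ and $\mathcal M$ below (and on $q$ in Section III-E).

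## II. Preliminaries

### A. Atomic Clock

Fix an integer $n\ge2$ and a finite set $\mathcal M\subset[0,n-1]$ with smallest element $0$ and largest element $\nu$. The sampling period is one. The time deviations $\Delta h^i[k]$, $i=1,\dots,m$, with $m\ge2$, are independent and have zero-mean stationary $n$th differences. Their spectral densities are

$$
S_i=\frac{1}{|s|^2p_i(|s|)},\qquad \frac1{p_i(\omega)}=\sum_{\mu\in\mathcal M}\sigma^i_\mu\,\omega^{-2\mu},\tag{1}
$$

where, for each $i$, the $\sigma_\mu^i\ge0$ are not all zero. The exponents $\mu=0,\frac12,1,2$ describe white, flicker, random walk, and random run frequency noise.

Clocks of *order $n$* correspond to $\mathcal M=\{0,\dots,n-1\}$. Exact sampling of the stochastic differential equation in [9], [15] replaces $|s|^{-2l}$ by $\sum_{k\in\mathbb Z}|\theta+2\pi k|^{-2l}$. This lies between $(2/\pi)^{2l}|s|^{-2l}$ and $|s|^{-2l}$, so all our bounds also hold for that model.

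### B. JST-Type Algorithm

Clock $i$ has a weight $\beta_i>0$ and real predictor coefficients $\alpha^i_l$. Let $\mathcal A$ be the nonempty set of active clocks, choose a reference $r\in\mathcal A$, and let $y_{ir}=\Delta h^i-\Delta h^r$ be the measurements. Each step consists of three procedures.

1. *Prediction:* $\Delta\tilde h^i[k]=\sum_{l\ge1}\alpha^i_l\,\Delta\hat h^i[k-l]$.
2. *Weighting:* $\Delta\hat h^r[k]=\sum_{i\in\mathcal A}\beta_i(\Delta\tilde h^i[k]-y_{ir}[k])\big/\sum_{i\in\mathcal A}\beta_i$.
3. *Update:* $\Delta\hat h^i[k]=\Delta\hat h^r[k]+y_{ir}[k]$.

Put $E_i(\zeta):=\beta_i(1-\sum_l\alpha_l^i\zeta^l)$, which we assume to be analytic in $\mathbb D$. We call $(E_1,\dots,E_m)$ a *design*. It may depend on the noise parameters of all $m$ clocks, but not on $\mathcal A$.

After the update, every residual $\Delta h^i-\Delta\hat h^i$ equals the averaged atomic time $\mathrm{TA}$. The weighting step reads $\sum_{i\in\mathcal A}E_i(\Delta h^i-\mathrm{TA})=0$. Hence

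$$
\mathrm{TA}=\sum_{i\in\mathcal A}W_i\,\Delta h^i,\qquad W_i=\frac{E_i}{\sum_{l\in\mathcal A}E_l}.\tag{2}
$$

We call $W_i$ the *share* of clock $i$.

### C. Task of Time Generation

The spectrum of $\mathrm{TA}$ is $S_{\mathcal A}=\sum_{i\in\mathcal A}|W_i|^2S_i$. For an integer averaging time $\tau\ge1$, let

$$
V_{\mathcal A}(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}|1-\zeta^\tau|^{2n}S_{\mathcal A}\,\mathrm d\theta.
$$

Up to normalization, this is the Allan variance for $n=2$ and the Hadamard variance for $n=3$.

Every linear time-invariant algorithm driven by clock differences, including a stationary Kalman filter, has shares summing to one. By the Cauchy–Schwarz inequality,

$$
S_{\mathcal A}\ge S^*_{\mathcal A}:=\frac1{|s|^2P(|s|)},\qquad P:=\sum_{i\in\mathcal A}p_i .
$$

Equality holds for the noncausal smoother $W_i=p_i/P$. Let $V^*_{\mathcal A}$ be its variance. The *loss* of a design is

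$$
K:=\sup_{\mathcal A,\tau}\frac{V_{\mathcal A}(\tau)}{V^*_{\mathcal A}(\tau)}\ge1.
$$

We set $K=\infty$ if some share, for some $\mathcal A$, is not in $H^\infty$.

## III. Main Results

### A. Frequency-Domain Form of the Loss

For $0<\omega\le1$, let $I_\omega=\{\theta\in[-\pi,\pi]:\omega\le|s|\le2\omega\}$. This band has length $\asymp\omega$, and $\langle\cdot\rangle_\omega$ denotes the mean over it. The bands with $\omega=1,\frac12,\frac14,\dots$ cover the circle except for $\zeta=1$. Define

$$
\zeta_\omega(z)=\frac{z+1-\omega}{1+(1-\omega)z},\qquad \|u\|_\omega=\|u\circ\zeta_\omega\|.
$$

Then $\|u\|_\omega^2$ is the Poisson integral of $|u|^2$ at $1-\omega$. The Poisson kernel there is $\asymp\omega/(\omega^2+|s|^2)$. Hence, for $u\in H^\infty$,

$$
\|u\|_\omega^2\lesssim\sum_{\omega'=1,\frac12,\frac14,\dots}\min\Big\{\frac\omega{\omega'},\frac{\omega'}\omega\Big\}\langle|u|^2\rangle_{\omega'},\qquad
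|u(\zeta_\omega(z))|^2\le\frac{\|u\|^2_\omega}{1-|z|}.\tag{3}
$$

**Lemma 1.** For any $\mathcal A$ and any shares in $H^\infty$, put

$$
Q:=S_{\mathcal A}/S^*_{\mathcal A}=P\sum_{i\in\mathcal A}|W_i|^2/p_i .
$$

Then $\sup_\tau V_{\mathcal A}(\tau)/V_{\mathcal A}^*(\tau)\asymp\sup_\omega\langle Q\rangle_\omega$.

*Proof.* The function $P(\omega)$ is nondecreasing, and $\omega^{-2\nu}P(\omega)$ is nonincreasing. Since $|1-\zeta^\tau|\le\min\{\tau|s|,2\}$ and $n\ge\nu+1$,

$$
|1-\zeta^\tau|^{2n}S^*_{\mathcal A}\lesssim\frac{\tau^2}{P(1/\tau)(1+\tau^2|s|^2)}.\tag{4}
$$

If $\tau=\lfloor1/\omega\rfloor$, then $\tau|\theta|\in[\frac12,\pi]$ on $I_\omega$. The left side of (4) is therefore $\gtrsim\tau^2/P(1/\tau)$ on that band. It follows that $V^*_{\mathcal A}(\tau)\asymp\tau/P(1/\tau)$ and $\langle Q\rangle_\omega\lesssim V_{\mathcal A}(\tau)/V^*_{\mathcal A}(\tau)$.

Conversely, multiply (4) by $Q$ and integrate over the dyadic bands. The dyadic sum of $\tau\omega/(1+\tau^2\omega^2)$ is bounded, which gives the other inequality. ∎

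### B. JST-Type Algorithms With Guaranteed Loss

The smoother weights clock $i$ in proportion to $p_i$. We use a causal filter of modulus comparable to $p_i^\gamma$, with $\gamma$ small enough that no sum of these filters can vanish.

**Theorem 1.** Consider $m$ clocks obeying (1) with $\nu<2$. Let $\gamma=1$ if $\nu<1$, and let $1/\gamma=\nu+(2-\nu)/\ln(3m)$ otherwise. Then the design

$$
E_i=s^{\,n-2\gamma\nu}g_i^{-2\gamma},\qquad g_i:=\sum_{\mu\in\mathcal M}\sqrt{\sigma_\mu^i}\;s^{-\mu},\tag{5}
$$

satisfies $K\lesssim1$ if $\nu<1$, and $K\lesssim m^{\nu-1}\ln m$ if $1\le\nu<2$.

*Proof.* Note that $\frac12<\gamma\le1$ and $\gamma\nu<1$. The terms of $g_i$ have arguments between $0$ and $-\nu\arg s$. They lie in a sector of opening at most $\nu\pi/2<\pi$, so $g_i$ lies in the same sector and $|g_i|^{-2}\asymp p_i(|s|)$. In particular, $E_i\in H^\infty$ and $E_i(0)>0$.

Put $Z_i=s^{-\gamma\nu}g_i^{-2\gamma}$ and $Z=\sum_{i\in\mathcal A}Z_i$, so that $W_i=Z_i/Z$. We have $|\arg Z_i|\le\gamma\nu\pi/2$. With $\kappa:=\cos(\gamma\nu\pi/2)>0$, this gives

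$$
\operatorname{Re}Z\ge\kappa\sum_i|Z_i|,\qquad \sum_i|Z_i|\asymp\Gamma(|s|),\qquad \Gamma(\omega):=\omega^{-\gamma\nu}\sum_ip_i(\omega)^\gamma.\tag{6}
$$

Hence $\sum_i|W_i|\le1/\kappa$, and all shares are in $H^\infty$.

Let $w_i=p_i^\gamma/\sum_lp_l^\gamma$, evaluated at $|s|$. These numbers sum to one. Thus $\sum_i w_i^{1/\gamma}\le1$ and, by concavity, $\sum_i w_i^{2-1/\gamma}\le m^{1/\gamma-1}$. By (6),

$$
Q\asymp\Big(\sum_iw_i^{1/\gamma}\Big)\Big(\sum_iw_i^{2-1/\gamma}\Big)\frac{\Gamma^2}{|Z|^2}
\lesssim\frac{m^{1/\gamma-1}}{\kappa}\,\Gamma(|s|)\operatorname{Re}\frac1Z .
$$

The function $\operatorname{Re}(1/Z)$ is positive and harmonic in $\mathbb D$. The Poisson integral of its boundary values at $1-\omega$ is therefore at most $1/Z(1-\omega)\asymp1/\Gamma(\omega)$. On $I_\omega$, the Poisson kernel is $\gtrsim1/\omega$ and $\Gamma(|s|)\asymp\Gamma(\omega)$. Consequently,

$$
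\langle Q\rangle_\omega\lesssim m^{1/\gamma-1}/\kappa .
$$

For $\nu<1$, this is a constant. For $1\le\nu<2$, we have $m^{1/\gamma-1}\le e\,m^{\nu-1}$ and $\kappa\ge1-\gamma\nu\gtrsim1/\ln m$. Lemma 1 completes the proof. ∎

**Remark 1.** For second-order clocks, (5) becomes

$$
E_i=\beta_i\frac{(1-\zeta)^2}{(1-\lambda_i\zeta)^{2\gamma}},\qquad
\lambda_i=\frac{\sqrt{\sigma_0^i}}{\sqrt{\sigma_0^i}+\sqrt{\sigma_1^i}},\qquad
\beta_i=\Big(\sqrt{\sigma_0^i}+\sqrt{\sigma_1^i}\Big)^{-2\gamma}.
$$

The usual exponential rate estimator has exponent one in the denominator. Here the exponent is slightly below two. Each clock needs only its own noise levels and $m$, and no Riccati equation is solved. The predictor is in general not rational.

**Remark 2.** Suppose that the measurements carry independent white noises of variance at most $R$. The noise of channel $i$ enters the weighted mean of the residuals through $W_i-\beta_i/\sum_l\beta_l$. Under (5), it follows that $V_{\mathcal A}(\tau)$ increases by at most $4^n(1+1/\kappa)^2R$, uniformly in $\tau$.

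For $n\ge3$, the sector argument fails. We instead warp the frequency axis, so that the filters are nearly in phase wherever they could otherwise cancel.

**Theorem 2.** For any $m$ clocks of order $n$, there is a symmetric design with $K\le m^C$, in which $E_i$ depends only on $m$ and the noise levels of clock $i$.

*Proof.* Let $\Lambda=C_0\ln(3m)$, with $C_0$ a large constant. Round each nonzero $\sigma_l^i$ to a number $\hat\sigma_l^i$ whose logarithm is a nearest multiple of $2\,n!\,\Lambda$. Omitting zero terms, define

$$
\psi=\ln s-\frac\Lambda{2\pi}\sin\frac{2\pi\ln s}{\Lambda},\qquad M_{il}=\hat\sigma_l^ie^{-2l\psi},\qquad E_i=\frac{s^n}{\sum_lM_{il}} .
$$

These functions are real on the real axis, and $E_i(0)>0$. At a given $\zeta$, let $M_i$ be a term $M_{il}$ of largest modulus. We claim that

$$
\Big|\sum_lM_{il}\Big|\asymp|M_i|,\qquad \Big|\sum_{i\in\mathcal A}\Big(\sum_lM_{il}\Big)^{-1}\Big|\gtrsim\sum_{i\in\mathcal A}|M_i|^{-1}.\tag{7}
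$$

With $\vartheta=2\pi\ln|s|/\Lambda$, expansion of the sine gives

$$
\operatorname{Re}\psi=\frac{\Lambda}{2\pi}(\vartheta-\sin\vartheta)+O(\Lambda^{-1}),\qquad
\operatorname{Im}\psi=(1-\cos\vartheta)\arg s+O(\Lambda^{-2}).
$$

If $\vartheta$ is within $1/(2\sqrt n)$ of $2\pi\mathbb Z$, then $|\operatorname{Im}\psi|\le\pi/(8n)$. All $M_{il}$ then have arguments in $[-\pi/4,\pi/4]$, and (7) follows.

Otherwise, $\operatorname{Re}\psi$ is at distance at least $c\Lambda$ from $\Lambda\mathbb Z$. Because of the rounding, any two terms $M_{il},M_{i'l'}$ are then either identical or differ in modulus by a factor of at least $e^{2c\Lambda}\ge10nm$. Thus $\sum_lM_{il}=M_i(1+\epsilon_i)$ with $|\epsilon_i|\le1/(10m)$. Let $M_*$ be the $M_i$ of least modulus in $\mathcal A$, shared by $k\ge1$ clocks. The left side of the second inequality in (7) is at least $(k-\frac14)/|M_*|$, and its right side is at most $(k+1)/|M_*|$. This proves (7).

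Since $|\operatorname{Re}\psi-\ln|s||\le\Lambda$, we have $|M_i|=e^{O(\Lambda)}/p_i(|s|)$. By (7), the shares are analytic and satisfy $|W_i|\le e^{O(\Lambda)}p_i/P$. Hence $Q\le e^{O(\Lambda)}\le m^C$. ∎

### C. Lower Bound for Arbitrary Designs

From now on, let $\nu\ge1$ and $N=\lfloor m/2\rfloor$. The *test ensemble* consists of

- $N$ clocks of type I, with $p_i=1$;
- $N$ clocks of type II, with $p_i(\omega)=p(\omega):=(N^3\omega)^{2\nu}$.

If $m$ is odd, the remaining clock is arbitrary and stays inactive. Since $K\ge1$, it suffices to prove each lower bound for large $N$. We may also assume $K\le N^\nu$.

**Lemma 2.** Let $a\ge1$ clocks of type I and $b\ge1$ clocks of type II be active. Suppose that their shares are in $H^\infty$, sum to one, and give $V_{\mathcal A}\le KV_{\mathcal A}^*$ for all $\tau$. Let $W$ be the total share of type II, and put $\rho=\rho(\omega)=(b/a)p(\omega)$. Then, for $0<\omega\le1$,

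$$
\|W\|_\omega^2\lesssim K\min\{1,\rho\}^{1/(4\nu)},\qquad \|1-W\|_\omega^2\lesssim K\min\{1,1/\rho\}^{1/(4\nu)},\tag{8}
$$

$$
|W(1-\omega)|^2\lesssim K\rho,\qquad |1-W(1-\omega)|^2\lesssim K/\rho.\tag{9}
$$

*Proof.* The Cauchy–Schwarz inequality within each type gives

$$
Q\ge(1+\rho(|s|))\,|1-W|^2+(1+1/\rho(|s|))\,|W|^2 .
$$

By Lemma 1,

$$
\langle|W|^2\rangle_{\omega'}\lesssim K\min\{1,\rho(\omega')\}\le K\min\{1,\rho(\omega)\}^{1/(4\nu)}\max\{1,\omega'/\omega\}^{1/2}.
$$

Summing in (3) gives the first bound in (8), and the second is symmetric.

The functions $W\,(\omega/(\omega+s))^\nu$ and $(1-W)(s/(\omega+s))^\nu$ have mean squares $\lesssim K\rho(\omega)$ and $\lesssim K/\rho(\omega)$, respectively, on every band. Both multipliers equal $2^{-\nu}$ at $\zeta=1-\omega$, so (3) gives (9). ∎

For a given design, define the meromorphic function

$$
F=\frac{\sum_{\text{type II}}E_i}{\sum_{\text{type I}}E_i},\qquad f(\omega)=F(1-\omega).
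$$

With all $2N$ clocks active, $W(1-\omega)=f/(1+f)$ is real and continuous. By (9), it tends to $0$ as $\omega\to0$ and equals $1+O(N^{-3/2})$ at $\omega=1/N$. For each $M\in(1,N]$, there is consequently an interval $[\omega_1,\omega_2]\subset(0,1/N]$ with

$$
f(\omega_1)=1/M,\qquad f(\omega_2)=M,\qquad 1/M\le f\le M\ \text{ on }[\omega_1,\omega_2].\tag{10}
$$

On this interval, put

$$
L=\ln\frac{\omega_2}{\omega_1},\qquad D(\omega)=\frac{\mathrm d\ln f}{\mathrm d\ln\omega},\qquad F_\omega=\frac{F\circ\zeta_\omega}{f(\omega)} .
$$

Then $F_\omega(0)=1$ and $|F_\omega'(0)|=(2-\omega)|D(\omega)|$.

To follow $p$, the function $f$ would need slope $D=2\nu$. Stability of the sub-ensembles essentially limits the slope to $2$, and a slope close to $2$ causes resonance. The next lemma, proved in the Appendix, quantifies both effects.

**Lemma 3.** Let $H$ be meromorphic near $\overline{\mathbb D}$, with $H(0)=1$. Suppose that $H$ omits $[-1/\varepsilon,-\varepsilon]$ on $\overline{\mathbb D}$, where $0<\varepsilon\le1/100$. Put

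$$
B=\min\Big\{\max_{\frac12\le x\le2}\Big\|\frac{xH}{1+xH}\Big\|^2,\ \max_{\frac12\le x\le2}\Big\|\frac1{1+xH}\Big\|^2\Big\}.
$$

Then $B\ge\frac14$ and $|H'(0)|\le4(1+3\varepsilon)(1-c/B)$.

**Theorem 3.** On the test ensemble, every design satisfies $K\gtrsim\ln m$ if $\nu=1$, and $K\gtrsim m^{(\nu-1)/(20\nu)}$ if $\nu>1$.

*Proof.* We may assume $K\le N^{1/20}$. Put $r_0=1-N^{-1/10}$ and $U_t=tF/(1+tF)$.

*Step 1: removing clocks imitates a change of gain.* Fix $\omega$ and $t\in[N^{-1/2},N^{1/2}]$. We claim that $U_t$ is analytic on $\zeta_\omega(\{|z|\le r_0\})$, and that there

$$
|U_t|\le3|W|,\qquad|1-U_t|\le3|1-W|,\tag{11}
$$

where $W$ is the type II share of some sub-ensemble with $t/2\le b/a\le2t$.

Let $t\le1$. Denote by $G_i$ the shares when exactly the type II clocks are active. In that case $Q=N\sum_i|G_i|^2$, so Lemma 1 and (3) give $\sum_i\|G_i\|_\omega^2\lesssim K/N$.

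Now keep every type I clock, and keep each type II clock independently with probability $t$. Let $X_i$ be the indicators of the kept clocks, and put $\Xi=\sum_i(X_i/t-1)G_i$. Then

$$
\mathbb E\|\Xi\|_\omega^2\lesssim K/(tN)\le KN^{-1/2}.
$$

By the Markov and Chebyshev inequalities, some outcome has both $\|\Xi\|_\omega^2\lesssim KN^{-1/2}$ and $tN/2\le b\le2tN$. For this outcome, $W/(1-W)=tF(1+\Xi)$, and hence

$$
U_t=\frac{W}{1+\Xi(1-W)},\qquad 1-U_t=\frac{(1+\Xi)(1-W)}{1+\Xi(1-W)} .
$$

By (3) and (8), both $|\Xi|$ and $|\Xi(1-W)|$ are $\lesssim KN^{-1/4+1/10}\le N^{-1/10}$ on the set in question. This proves the claim for $t\le1$. For $t>1$, exchange the types and use probability $1/t$.

*Step 2: the slope.* Take $M=N^{1/4}$ in (10), and let $\delta(\omega)=\ln(f(\omega)/p(\omega))$. For $\omega\in[\omega_1,\omega_2]$, Step 1 shows that $H(z)=F_\omega(r_0z)$ omits $[-N^{1/4},-N^{-1/4}]$. Moreover, $xH/(1+xH)=U_{x/f}(\zeta_\omega(r_0z))$. For $\frac12\le x\le2$, the associated sub-ensemble has $\rho\asymp e^{-\delta}$. Since $H^2$ means increase with the radius, (8) and (11) give

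$$
\tfrac14\le B\lesssim Ke^{-|\delta|/(4\nu)}.\tag{12}
$$

Lemma 3 yields $|D|\le2+O(N^{-1/10})-c\,e^{|\delta|/(4\nu)}/K$. As $1/K\ge N^{-1/20}$, we may absorb the error term by decreasing $c$. Thus $|D|\le2$, and

$$
\frac{\mathrm d\delta}{\mathrm d\ln\omega}=D-2\nu\le-2(\nu-1)-\frac cK\,e^{|\delta|/(4\nu)}.\tag{13}
$$

*Step 3: integration.* By (10) and $|D|\le2$, we have $L\ge\frac14\ln N$. If $\nu=1$, then (13) gives

$$
L\le\frac Kc\int_{-\infty}^\infty e^{-|\delta|/4}\,\mathrm d\delta=\frac{8K}c,
$$

so $K\gtrsim\ln N$. If $\nu>1$, then (12) and (13) give

$$
2(\nu-1)L\le\delta(\omega_1)-\delta(\omega_2)\le8\nu\ln(CK),
$$

so $K\gtrsim N^{(\nu-1)/(16\nu)}$. ∎

**Remark 3.** By Theorems 1 and 3, the optimal worst-case loss for second-order clocks is $\Theta(\log m)$. In the worst case, tuning each clock individually with full knowledge of the ensemble improves on (5) by at most a constant factor.

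### D. Lower Bound for Symmetric Designs

Any rule that chooses a predictor and a weight from the clock's own noise model is symmetric. For such rules, the exponent can be improved.

**Theorem 4.** On the test ensemble with $\nu>1$, every symmetric design satisfies $K\gtrsim m^{\nu-1}$. In particular, $K\gtrsim m^{n-2}$ for clocks of order $n\ge3$.

*Proof.* By symmetry, the sub-ensemble $(a,b)$ has $W=U_{b/a}$. Hence $F$ omits $-a/b$ for all $1\le a,b\le N$. Take $M=\lfloor10^{-5}N\rfloor$ in (10). For $\omega\in[\omega_1,\omega_2]$, put

$$
\varepsilon=\big(\max\{f,1/f\}/N\big)^{1/2},\qquad T=\frac{F_\omega+1}{F_\omega-1}.
$$

Then $100\varepsilon<\frac12$ and $T(0)=\infty$. Also, $T$ omits $(x-1)/(x+1)$ for every $x=a/(bf)$.

Every point of $[-1,1]$ is within $4\varepsilon$ of one of these omitted values. Indeed, if $f\ge1$, choose $b=\lceil\sqrt{N/f}\,\rceil$. As $a$ runs from $1$ to $N$, the numbers $x$ start at most at $\varepsilon$, have spacing at most $\varepsilon$, and reach $1/(2\varepsilon)$. If $f<1$, exchange $a$ and $b$ and replace $x$ by $1/x$.

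We use the following form of the theorems of Montel and Marty [16]. If a meromorphic function on $\mathbb D$ omits three values whose mutual chordal distances are bounded below, then its spherical derivative at $0$ is bounded by a constant depending only on that lower bound.

Let $d(z)$ be the distance from $T(z)$ to $[-1,1]$. Whenever $100\varepsilon\le d(z)\le1$, there are three omitted values within $3d(z)$ of $T(z)$, at mutual distances at least $0.4\,d(z)$. Apply the quoted theorem to $(T-T(z))/d(z)$, composed with a disc automorphism sending $0$ to $z$. This gives

$$
|T'(z)|\le C\,d(z)/(1-|z|).
$$

Integrating the resulting bound for $\ln d$ along radii shows that $d(z)\ge100\varepsilon$ for $|z|\le1-(100\varepsilon)^c$. On this disc, $F_\omega$ omits the whole negative axis. Lemma 3, with its parameter tending to zero, gives $|F_\omega'(0)|\le4/(1-(100\varepsilon)^c)$. Since $\omega\le\varepsilon^2$, we obtain $|D|\le2(1+C\varepsilon^c)$. Therefore

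$$
L\ge\int_{-\ln M}^{\ln M}\frac{\mathrm dv}{2\big(1+C(e^{|v|}/N)^{c/2}\big)}\ge\ln M-C.
$$

At $\omega_2$, the sub-ensemble $(M,1)$ has $W(1-\omega_2)=\frac12$, so (9) gives $p(\omega_2)\lesssim KM$. At $\omega_1$, the sub-ensemble $(1,M)$ likewise gives $p(\omega_1)\gtrsim1/(KM)$. Thus

$$
M^{2\nu}\lesssim e^{2\nu L}=p(\omega_2)/p(\omega_1)\lesssim K^2M^2,
$$

which proves the theorem. ∎

### E. Several Coupled Time Scale Equations

One might try to remove the obstruction by adding equations for frequency and drift, as in Stein's approach [17]. To cover such extensions when their gains are fixed per clock, give clock $i$ a $q\times q$ matrix $Y_i$ and a $q$-vector $B_i$, and fix a row vector $\Omega$. All entries are analytic in $\mathbb D$. The time scale is defined by

$$
\Big(\sum_{i\in\mathcal A}Y_i\Big)\xi=\sum_{i\in\mathcal A}B_i\,\Delta h^i,\qquad \mathrm{TA}=\Omega\,\xi.\tag{14}
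$$

For every $\mathcal A$, we require $\det\sum_{i\in\mathcal A}Y_i\ne0$ in $\mathbb D$. We also require that the shares $\Omega(\sum_lY_l)^{-1}B_i$ lie in $H^\infty$ and sum to one. The loss is defined as before.

**Theorem 5.** Let $\nu>1$ and fix $q$. On the test ensemble, every algorithm (14) in which identical clocks have identical $(Y_i,B_i)$ satisfies $K\ge c\,m^c$, where $c>0$ depends only on $q,n,\mathcal M$.

*Proof.* We may assume $K\le N^{1/100}$. Put

$$
J(\zeta,t)=\det(Y_{\rm I}+tY_{\rm II}),\qquad \mathcal T=\{b/a:1\le a,b\le N\}.
$$

For $t\in\mathcal T$, the function $J(\cdot,t)$ has no zeros. The type II share $W(\zeta,t)$ is a polynomial in $t$ of degree at most $q$, divided by $J$.

For $\varrho\in[N^{-1/2},N^{1/2}]$, let $\varrho^*$ be an integer or the reciprocal of an integer within a factor of two of $\varrho$. For each fixed rational $u>0$, we have $u\varrho^*\in\mathcal T$ once $N$ is large.

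*Step 1: a root lies near the crossover.* Suppose $t_0:=1/p(\omega)\in[N^{-1/4},1]$. Let $R=(C_1K)^2$ and $\ell=2\ln R$, with $C_1$ a large constant. We claim that $J(1-\omega,\cdot)$ has a root with $|\ln|t/t_0||\le\ell$.

Suppose not, and let $\varrho=t_0R^{\pm1}$. Every root then has modulus at least $R\varrho$ or at most $\varrho/R$. So $|J|$ varies by a bounded factor on $\varrho/2\le|t|\le2(q+1)\varrho$. By (8), $|W|\lesssim\sqrt K$ at $t=\varrho^*,2\varrho^*,\dots,(q+1)\varrho^*$. Lagrange interpolation of the numerator gives the same bound on $|t|=\varrho$.

Thus $W(1-\omega,\cdot)$ is analytic and $O(\sqrt K)$ on $t_0/R\le|t|\le t_0R$. Its Laurent series shows that its values at $|t|\asymp t_0/K$ and $|t|\asymp t_0K$ differ by $O(K^{3/2}/R)$. But (9) gives $|W|\le\frac14$ at a point of $\mathcal T$ of the first size, and $|1-W|\le\frac14$ at a point of the second size. This is a contradiction for large $C_1$.

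*Step 2: roots move slowly.* There is a constant $h\ge1$ with the following property for large $N$.

> (R) If $\omega\le1/N$ and $J(1-\omega,\cdot)$ has a root $t$ with $N^{-1/2}\le|t|\le N^{1/2}$, then $J(1-e^{-h}\omega,\cdot)$ has a root $t'$ with $|\ln|t'/t||\le(\nu+1)h$.

This is proved in the Appendix.

*Step 3: counting roots.* Let $k$ be a positive integer with $(3\nu+1)kh\le\frac14\ln N$. Apply Step 1 at $\omega=N^{-3}e^{kh}$, where $t_0=e^{-2\nu kh}$, and then apply (R) $k$ times. Since $\ell\le\frac14\ln N$, all intermediate roots remain in the permitted range. Thus $J(1-N^{-3},\cdot)$ has a root with

$$
-\ln|t|\in\big[(\nu-1)kh-\ell,\ (3\nu+1)kh+\ell\big].
$$

For a large integer constant $C_2$, these intervals are disjoint for $k=\lceil\ell\rceil C_2^{\,l}$, $l=1,\dots,q+1$. A nonzero polynomial of degree at most $q$ cannot have $q+1$ roots. The largest of these $k$ must therefore violate the restriction on $k$. Hence $\ln N\lesssim\ell=4\ln(C_1K)$, which proves the theorem. ∎

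## IV. Examples

The following two examples are computed analytically.

### A. Example 1: Existing Tunings for Second-Order Clocks

In the algorithm of [9], the predicted rates are fixed between calibrations. Apart from a deterministic term, $E_i=\beta_is$, so the shares are constant. For $p_1=1$ and $p_2=\omega^2$, we have $Q\ge W_2^2/|s|^2$ with $W_2>0$. Hence $K=\infty$ in free-running operation.

A natural refinement, in the spirit of AT1 [8], gives each clock its own optimal predictor and weights it by the inverse of its prediction error variance $v_i$. Write $\sigma_0^i|s|^2+\sigma_1^i=v_i|1-\lambda_i\zeta|^2$ with $0\le\lambda_i<1$. Then

$$
E_i=\frac{s^2}{v_i(1-\lambda_i\zeta)},
$$

and the shares at $\zeta=1$ are proportional to $(v_i\sigma_1^i)^{-1/2}$.

Take two clocks with $(v_i,\sigma_1^i)=(1,1)$ and $(x,1/x)$, where $x>1$. Their long-term shares are equal, so $Q\to(1+x)(1+1/x)/4$ as $\theta\to0$. Thus $K\gtrsim x$, which is unbounded. In contrast, (5) has bounded loss over all pairs of second-order clocks.

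### B. Example 2: Retuning on the Test Ensemble

For the sub-ensemble $(a,b)$, define $\omega_c$ by $\rho(\omega)=(\omega/\omega_c)^{2\nu}$. Average equally within each type, and give type II the causal share

$$
W=1-\Big(1-\Big(\frac{s}{s+\omega_c}\Big)^n\Big)^n .
$$

Then $|W|\lesssim\min\{1,|s|/\omega_c\}^n$ and $|1-W|\lesssim\min\{1,\omega_c/|s|\}^n$. Since $n\ge\nu$,

$$
Q=(1+\rho)|1-W|^2+(1+1/\rho)|W|^2\lesssim1 .
$$

If only one type is active, equal weights are optimal. A real-time algorithm retuned to the active set therefore has bounded loss on the test ensemble. The growth in Theorems 3–5 comes from fixing the per-clock filters, and it persists against a causal benchmark.

## V. Conclusion

In this paper, we bounded the cost of generating a time scale with fixed linear per-clock predictors, for independent power-law clocks with exact comparisons. The optimal worst-case loss is bounded for $\nu<1$ and is $\Theta(\log m)$ for $\nu=1$, which includes second-order clocks. For $1<\nu<2$, it is $m^{\nu-1}$ up to a logarithm among symmetric designs. For every order $n\ge3$, it is polynomial in $m$.

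We have not determined the exact exponent for $n\ge3$, or the effect of several coupled equations when $\nu=1$. The constants are not optimized. The lower bounds use very unbalanced active sets, and they do not cover adaptive or time-varying predictors.

## Appendix

### Proof of Lemma 3

Taking $x=1$ and evaluating at $0$ gives $B\ge\frac14$. The function $G=(H+\varepsilon)/(1+\varepsilon H)$ omits $[-\infty,0]$, and $G(0)=1$. Thus $\varphi=(\sqrt G-1)/(\sqrt G+1)$ maps $\overline{\mathbb D}$ into $\mathbb D$, with $\varphi(0)=0$ and

$$
|\varphi'(0)|=\frac{1-\varepsilon}{4(1+\varepsilon)}|H'(0)|=:1-\eta .
$$

By the Schwarz lemma, $\eta>0$. It suffices to prove $B\gtrsim1/\eta$. Since $B\ge\frac14$, we may assume that $\eta$ is small.

Rotate $z$ so that $\varphi'(0)>0$. Then

$$
\|\varphi-z\|^2\le2\eta,\qquad 1-\|\varphi\|^2\le2\eta .
$$

Consider the arc of the unit circle on which $|z-\mathrm j|\le1/200$. By Markov's inequality, on at least half of this arc we have both $|\varphi-\mathrm j|\le1/100$ and $1-|\varphi|^2\lesssim\eta$.

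At these points, $\sqrt G=(1+\varphi)/(1-\varphi)$ is within $0.011$ of $\mathrm j$ and has real part $O(\eta)$. Hence $1/H=(1-\varepsilon G)/(G-\varepsilon)$ is within $0.1$ of $-1$ and has imaginary part $O(\eta)$. It follows that

$$
\int_{1/2}^2\frac{\mathrm dx}{|x+1/H|^2}\gtrsim\frac1\eta .
$$

At the same points, both functions in the definition of $B$ have modulus $\asymp|x+1/H|^{-1}$. Integrating over these points and using Fubini's theorem gives $B\gtrsim1/\eta$. ∎

### Proof of Property (R)

We use Dufresnoy's theorem [18]: the holomorphic maps from $\mathbb D$ to $\mathbb{CP}^q$ that omit $2q+1$ fixed hyperplanes in general position form a normal family.

Fix $\chi$ with $1/(\nu+1)<\chi<\frac12$, and let $h$ be a large constant chosen below. Suppose that (R) fails along a sequence of algorithms with $N\to\infty$. Consider the polynomials

$$
u\mapsto J(\zeta_\omega(z),|t|^*u).
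$$

Their coefficient vectors define holomorphic maps of $z\in\mathbb D$ into $\mathbb{CP}^q$. These maps omit the hyperplanes of polynomials vanishing at $u=1,\dots,2q+1$, which are in general position by the Vandermonde determinant. After passing to a subsequence and normalizing, the polynomials converge locally uniformly to a polynomial $J_\infty(z,u)$. Its coefficients are analytic and do not all vanish at any $z$. Moreover, $J_\infty(0,\cdot)$ has a root with $\frac12\le|u|\le2$.

By Hurwitz's theorem, for each rational $u>0$ the function $J_\infty(\cdot,u)$ is either zero-free or identically zero. Divide out, with multiplicity, all factors $u-u_0$ with constant $u_0\ge0$. The quotient is zero-free in $z$ for all but finitely many positive rationals $u$. By Hurwitz's theorem again, it is zero-free for every $u\ge0$, and so is its leading coefficient. Its roots $u_l(z)$ are therefore constant in number and lie in $\mathbb C\setminus[0,\infty)$. Define

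$$
\Phi(z)=\operatorname{Re}\sum_l\frac1{(-u_l(z))^{\chi}+(-u_l(z))^{-\chi}} .
$$

The sum is symmetric in the roots, so $\Phi$ is harmonic. Both terms in each denominator have arguments of modulus less than $\chi\pi<\pi/2$. Hence

$$
\Phi(z)\asymp\sum_le^{-\chi|\ln|u_l(z)||}.
$$

Since $\omega\to0$, the points $\zeta_\omega^{-1}(1-e^{-h}\omega)$ converge to $z_h=(e^h-1)/(e^h+1)$. If the root with $\frac12\le|u|\le2$ was divided out, it is also a root at $z_h$. Otherwise $\Phi(0)\gtrsim1$, and Harnack's inequality gives $\Phi(z_h)\gtrsim e^{-h}$. In either case, $J_\infty(z_h,\cdot)$ has a root with $|\ln|u||\le(h+C)/\chi$, where $C$ does not depend on $h$.

By continuity of roots, for large $N$ the polynomial $J(1-e^{-h}\omega,\cdot)$ has a root $t'$ with

$$
|\ln|t'/t||\le(h+C)/\chi+1 .
$$

Since $1/\chi<\nu+1$, we may choose $h$ so that the right side is at most $(\nu+1)h$. This contradicts the assumed failure of (R). ∎
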